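# Sharp Bounds on the Curse of Horizon in Off-Policy Evaluation via Hidden Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) estimators can have variance exponential in the horizon, and the usual remedy is to exploit the Markov property. We show that with continuous states and unknown dynamics, no unbiased estimator can do so. For every such Markov decision process (MDP), horizon and sample size, we compute the minimum variance among estimators that are unbiased on an arbitrarily small neighborhood of MDPs. It equals the efficiency bound of the *non-Markov* model, and it is also the local asymptotic minimax risk over all estimators, biased or not. For mixing, nondegenerate MDPs we determine this quantity up to factors independent of the horizon and show that per-decision IS attains it. This replaces the non-matching bounds of Liu, Bacon and Brunskill by matching ones, and extends their lower bounds from two estimators to all unbiased ones. Finally, the expected ordering of crude, per-decision and stationary IS always holds up to a sharp factor of four in second moment.

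## 1 Introduction

In off-policy evaluation, trajectories collected under one policy are used to estimate the value of another. Crude and per-decision importance sampling (IS and PDIS; Precup et al., 2000) do this without bias and without knowledge of the dynamics, but they multiply likelihood ratios along the trajectory. Stationary importance sampling (SIS; Liu et al., 2018; Xie et al., 2019) replaces the product by one ratio of state-action distributions, which depends on the dynamics.

Liu, Bacon and Brunskill (2020), henceforth LBB, compared these estimators on general state spaces. Their main theorems give exponential lower bounds for IS and PDIS, in contrast with an $O(T^2)$ upper bound at horizon $T$ for SIS with oracle ratios. Their lower and upper exponents differ, and they ask for lower bounds on wider classes of estimators. Kallus and Uehara (2020) showed that the semiparametric efficiency bound is generally exponential for non-Markov processes and polynomial for MDPs. Together these results suggest that the exponential cost comes from ignoring the Markov property.

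We show that with continuous states the Markov property alone does not lower this cost at all. An arbitrarily small perturbation of the transition kernel can store the accumulated importance weight in the fine structure of the state. An estimator that tolerates such perturbations must therefore tolerate a history-dependent environment. This gives the exact minimum variance at every MDP (Theorem 1, our main result).

We then find how this minimum grows with $T$. It has the same order as the variance of PDIS, with an exact threshold in the discount factor (Theorems 3 and 4, Corollary 1). We also complement LBB's conditional finite-horizon comparisons with unconditional ones (Theorem 2). Complete proofs are in the appendix.

## 2 Notation and Problem Setting

The state space $\mathcal S\subset\mathbb R^d$ is a bounded Borel set and the action space is standard Borel. An MDP $M=(p_1,P)$ consists of an initial law and a time-homogeneous kernel. The rewards $r_t(s,a)\in[0,1]$, the discount $\gamma\in(0,1]$, the behavior policy $\mu$ and the target policy $\pi(da|s)=\rho(s,a)\mu(da|s)$ are known.

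Write $x_t=(s_t,a_t)$, $\tau=(x_1,\dots,x_T)$, $\rho_{j:t}=\prod_{k=j}^t\rho(x_k)$ and $Pf(x)=\int f(s')P(ds'|x)$. Expectations in $M$ under $\mu$ and $\pi$ are $\mathbb E$ and $\mathbb E_\pi$. The return is $G=\sum_{t=1}^T\gamma^{t-1}r_t$, and the estimand is $v=v(M)=\mathbb E_\pi G$. The ratio of the laws of $x_t$ under the two policies is $w_t=\mathbb E[\rho_{1:t}|x_t]$. The single-trajectory estimators are

$$\hat v_{\rm IS}=\rho_{1:T}G,\qquad \hat v_{\rm PDIS}=\sum_{t=1}^T\gamma^{t-1}\rho_{1:t}r_t,\qquad \hat v_{\rm SIS}=\sum_{t=1}^T\gamma^{t-1}w_tr_t .$$

Let $V_t(s)=\mathbb E_\pi[\sum_{k=t}^T\gamma^{k-1}r_k\mid s_t=s]$ and

$$\Delta_0(s)=V_1(s)-v,\qquad \Delta_t(x,s')=V_{t+1}(s')-PV_{t+1}(x).$$

These functions are bounded by $T$ in absolute value. Along a trajectory they are evaluated at $s_1$ and at $(x_t,s_{t+1})$. With $\rho_{1:0}=w_0=1$, put

$$\mathcal V_T=\sum_{t=0}^{T-1}\mathbb E[\rho_{1:t}^2\Delta_t^2],\qquad \mathcal E_T=\sum_{t=0}^{T-1}\mathbb E[w_t^2\Delta_t^2].$$

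These are the efficiency bounds of the non-Markov and time-varying Markov models (Kallus and Uehara, 2020, Theorems 1 and 2).

**Definition 1.** For $\epsilon\in(0,1)$, the neighborhood $\mathcal N_\epsilon(M)$ consists of the time-homogeneous MDPs $M'=(p_1',P')$ such that $dp_1'/dp_1$ and every $dP'(\cdot|x)/dP(\cdot|x)$ exist and take values in $[1-\epsilon,1+\epsilon]$.

An *estimator* is any measurable function of $N$ independent trajectories drawn under $\mu$. It may be designed with full knowledge of the center $M$, but it does not know which $M'$ produced the data.

**Assumption 1 (Continuous states).** The measures $p_1$ and $P(\cdot|x)$, for all $x$, have no atoms.

This holds whenever they have Lebesgue densities, and it is the only assumption of our main theorem. The next two are used only in Section 6.

**Assumption 2 (Mixing).** There are a law $d^\pi$ and constants $C_0\ge1$, $\beta\in(0,1)$ such that $|\mathbb E_\pi[f(x_{1+k})|x_1=x]-d^\pi(f)|\le C_0\beta^k$ for all $x$, all $k\ge0$ and all measurable $f$ with values in $[0,1]$.

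**Assumption 3 (Policies).** For all $s$, $\int\rho(s,a)^2\mu(da|s)\le U<\infty$. Also $c_\pi:=\mathbb E_{d^\pi}D_{\rm KL}(\pi\|\mu)>0$.

Assumptions 2 and 3 follow from LBB's hypotheses whenever their lower bounds are nontrivial (Appendix D.1). They also allow deterministic target policies.

## 3 A Counterexample

One might expect the Markov property to help most when the state forgets its past immediately. Let the states be independent and uniform on $[0,1]$ whatever the actions. There are two actions, $\mu$ is uniform, and $\pi$ always takes the first. Let $\gamma=1$ and $r_t=\mathbf 1\{s_t>1/2\}$.

| Estimator or bound | Variance per trajectory |
|---|---|
| Markov efficiency bound $\mathcal E_T$ | $(2T-1)/4$ |
| SIS with oracle ratios | $3T/4$ |
| **Best estimator unbiased on $\mathcal N_\epsilon(M)$** | $(2^T-1)/4$ |
| PDIS | $2^{T+1}-T-2-T^2/4$ |
| IS | $2^T(T^2+T)/4-T^2/4$ |

Every MDP in $\mathcal N_\epsilon(M)$ mixes uniformly fast and has bounded ratios $w_t$. Yet the third row holds for every $\epsilon$ and $N$, and PDIS is within a factor of eight of it. The next section gives the mechanism.

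## 4 Hidden Importance Weights

Fix a truncation level $K\ge1$, let $\bar\rho=\min(\rho,K)$, and define

$$h(\tau)=\sum_{t=0}^{T-1}\bar\rho_{1:t}\Delta_t .$$

Up to truncation, multiplying the trajectory law by $1+\theta h$ is the hardest perturbation in the non-Markov model. It is generally not Markov, because $h$ involves $\bar\rho_{1:t}$. We will reproduce it by averaging Markov perturbations.

Partition $\mathcal S$ by dyadic cubes of side $2^{-n}$. Give each cell $T$ independent uniform signs, independently across cells, and let $\chi_1(s),\dots,\chi_T(s)$ be the signs of the cell containing $s$. Write $\mathbf E$ for the average over signs. Set $\delta=\epsilon/(4KT)$ and $\theta_0=\delta^{T+1}/T$. For $|\theta|\le\theta_0$ and $x=(s,a)$, define a random MDP $M_n=(p_1',P')$ by

$$\frac{dp_1'}{dp_1}(s)=1+\theta\Delta_0(s)+\delta\big(\chi_1(s)-p_1(\chi_1)\big),\tag{1}$$

$$\frac{dP'(\cdot|x)}{dP(\cdot|x)}(s')=1+\bar\rho(x)\sum_{j=1}^{T-1}\chi_j(s)\Big[\delta\big(\chi_{j+1}(s')-P\chi_{j+1}(x)\big)+\theta\delta^{-j}\Delta_j(x,s')\Big].\tag{2}$$

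The initial law gives the first sign a small bias. Each transition passes the bias from sign $j$ to sign $j+1$ and multiplies it by $\delta\bar\rho$. The index of the biased sign thus records the time, and the size of the bias records the importance weight. The last term of (2) uses this record to tilt the next state.

Let $L_n(\tau)$ be the trajectory likelihood ratio of $M_n$ to $M$. It is the same under both policies.

**Lemma 1.** Under Assumption 1, $M_n\in\mathcal N_\epsilon(M)$ for every choice of signs. For any trajectories $\tau^1,\dots,\tau^N$ whose $NT$ states are distinct,

$$\lim_{n\to\infty}\mathbf E\prod_{i=1}^NL_n(\tau^i)=\prod_{i=1}^N\big(1+\theta h(\tau^i)\big).$$

## 5 Finite-Horizon Analysis

We first determine the best possible accuracy at a fixed horizon. Define the local minimax risk

$$R_N(\epsilon)=\inf_{\hat v}\ \sup_{M'\in\mathcal N_\epsilon(M)}\mathbb E_{M'}\big(\hat v-v(M')\big)^2 .$$

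**Theorem 1 (Exact optimal variance).** Let Assumption 1 hold, and fix $T\ge1$ and $\epsilon\in(0,1)$.

1. For every $N\ge1$, each estimator that is unbiased on $\mathcal N_\epsilon(M)$ satisfies
$$\operatorname{Var}_M(\hat v)\ge \mathcal V_T/N .$$
Equality is attained by an estimator that is unbiased on all MDPs.
2. Over all estimators, biased or not,
$$\mathcal V_T\le\liminf_{N\to\infty}NR_N(\epsilon)\le\limsup_{N\to\infty}NR_N(\epsilon)\le(1+\epsilon)^T\,\mathcal V_T .$$

*Proof Sketch.* Applied under $\pi$, Lemma 1 shows that $v(M_n)$ concentrates at the value of the non-Markov perturbation. Applied under $\mu$, it shows that the averaged law of the data converges to the law under that perturbation. Unbiasedness and risk bounds therefore pass to the family $1+\theta h$, where the Cramér–Rao and van Trees arguments apply. The doubly robust estimator built from $M$ gives the upper bounds. ∎

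Part 1 covers every unbiased implementation of SIS or conditional IS, including those that pool all trajectories to estimate their weights. Part 2 shows that when $\mathcal E_T<\mathcal V_T$, the Markov efficiency bound cannot be attained uniformly on any neighborhood $\mathcal N_\epsilon(M)$.

We next compare the three classical estimators. LBB showed that conditioning can increase variance and gave covariance conditions that prevent this. The loss is always bounded.

**Theorem 2 (Unconditional ordering).** For every MDP, with or without atoms, and every horizon,

$$\mathbb E\,\hat v_{\rm PDIS}^2\le4\,\mathbb E\,\hat v_{\rm IS}^2,\qquad \mathbb E\,\hat v_{\rm SIS}^2\le4\,\mathbb E\,\hat v_{\rm PDIS}^2 .$$

Neither constant can be reduced, even for finite MDPs with deterministic transitions.

*Proof Sketch.* PDIS conditions each term of IS on the past. By the Markov property, SIS conditions each term of PDIS on the future. Both families of σ-fields are nested, so the dual form of Doob's inequality applies. ∎

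## 6 Asymptotic Analysis

We now let $T$ grow. Throughout, $c,C>0$ are constants independent of $t$ and $T$. Define

$$m_t=\mathbb E\rho_{1:t}^2,\qquad S_T=\sum_{t=1}^T\gamma^{2t-2}m_t,\qquad H_T=\sum_{t=1}^T\gamma^{t-1}.$$

The rare trajectories that dominate $m_t$ might avoid the rewards. The second part of the next lemma rules this out.

**Lemma 2.** Under Assumptions 2 and 3, with $\kappa=2+\log U/\log(1/\beta)$:

1. For $t\ge1$ and $k\ge0$, $\ \max(1,ce^{c_\pi k})\le\mathbb E[\rho_{t+1:t+k}^2\mid x_1,\dots,x_t]\le U^k$.
2. For all $f$ with values in $[0,1]$, $\ \mathbb E[\rho_{1:t}^2f(x_t)^2]\ge c\,(\mathbb E_\pi f(x_t))^\kappa\,m_t$, with $c$ independent of $f$.

**Theorem 3 (Variance of PDIS and IS).** Under Assumptions 2 and 3, with $\alpha_t=\mathbb E_\pi r_t$,

$$c\sum_{t=1}^T\gamma^{2t-2}\alpha_t^\kappa m_t\ \le\ \operatorname{Var}(\hat v_{\rm PDIS})+v^2\ \le\ C\,S_T,$$

$$c\sum_{t=1}^T\gamma^{2t-2}\alpha_t^\kappa m_t\,e^{c_\pi(T-t)}\ \le\ \operatorname{Var}(\hat v_{\rm IS})+v^2\ \le\ H_T^2\,m_T .$$

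If $\liminf_t\alpha_t>0$, the PDIS bounds match up to a constant for large $T$. For $\gamma=1$ the IS bounds then match up to a factor of order $T^2$. In LBB's Theorems 4 and 5, by comparison, the lower exponent comes from Azuma's inequality and the upper one from the worst state.

To bound all estimators we must exclude problems, such as constant rewards, whose answer needs no data. For a time-independent reward $r$, define the relative value

$$W(s)=\sum_{i\ge1}\gamma^{i-1}\big(\mathbb E_\pi[r(x_i)|s_1=s]-d^\pi(r)\big).$$

Let $\sigma(x)$ be the standard deviation of $W$ under $P(\cdot|x)$. Call the problem *nondegenerate* if $d^\pi(\sigma)>0$, so that transition noise affects the value of the next state.

**Theorem 4 (Optimality of PDIS).** Under Assumptions 1–3, for a nondegenerate problem and all large $T$,

$$c\,S_T\le\mathcal V_T\le\operatorname{Var}(\hat v_{\rm PDIS})\le C\,S_T .$$

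*Proof Sketch.* Away from the two ends of the trajectory, the conditional standard deviation of $\gamma^{-t}\Delta_t$ is close to $\sigma(x_t)$. Lemma 2 then bounds the corresponding term of $\mathcal V_T$ below by $c\gamma^{2t}m_t$. ∎

So PDIS is optimal, in both senses of Theorem 1, up to a factor that does not grow with the horizon. Put $\lambda=\limsup_tm_t^{1/t}\in[e^{c_\pi},U]$. Then $\limsup_T\mathcal V_T^{1/T}=\max(1,\gamma^2\lambda)$, and the threshold for exponential growth is exactly $\gamma=\lambda^{-1/2}$. With bounded densities every order is explicit.

**Corollary 1.** Suppose that:

- $p_1$ has no atoms, and $\ell^{-1}p_1\le P(\cdot|x)\le\ell\,p_1$ for all $x$;
- $\int\rho^2d\mu\le U$ in every state, and $\pi\ne\mu$ on a set of positive $p_1$-measure;
- $r_t=r$, and $r^\pi(s)=\int r(s,a)\pi(da|s)$ is not $p_1$-a.e. constant.

Then $\lambda>1$ is the spectral radius of $\mathcal Rf(s)=\int\rho(s,a)^2Pf(s,a)\,\mu(da|s)$ on bounded functions, and the variances have the following orders.

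| | $\gamma^2\lambda<1$ | $\gamma^2\lambda=1$ | $\gamma^2\lambda>1,\ \gamma<1$ | $\gamma=1$ |
|---|---|---|---|---|
| IS | $\Theta(\lambda^T)$ | $\Theta(\lambda^T)$ | $\Theta(\lambda^T)$ | $\Theta(T^2\lambda^T)$ |
| PDIS and the optimum $\mathcal V_T$ | $\Theta(1)$ | $\Theta(T)$ | $\Theta((\gamma^2\lambda)^T)$ | $\Theta(\lambda^T)$ |
| Oracle SIS | $O(1)$ | $O(1)$ | $O(1)$ | $O(T^2)$ |

## 7 Related Work

Glynn (1994) identified the growth rate of the IS variance on finite Markov chains with a Perron–Frobenius eigenvalue. The spectral description in Corollary 1 follows his idea. LBB treated general state spaces, and we use their view of PDIS and SIS as conditional expectations, which is related to filtered Monte Carlo (Glasserman, 1993). The inequality behind Theorem 2 is due to Burkholder, Davis and Gundy (1972), and our extremal examples embed the classical extremizers of Hardy's inequality in MDPs.

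The formula for $\mathcal V_T$ and the doubly robust estimator that attains it are known. Jiang and Li (2016) proved that it is the Cramér–Rao bound for discrete tree MDPs, where the state is the whole history. Kallus and Uehara (2020) derived it for the non-Markov model and obtained the smaller bound $\mathcal E_T$ for MDPs. To our knowledge, Theorem 1 is the first result showing that $\mathcal V_T$ remains a lower bound at every continuous-state MDP when all alternatives are Markov. This is consistent with their efficient estimator, which assumes that value functions and ratios can be estimated at suitable rates. In tabular MDPs, $\mathcal E_T$ is asymptotically attainable (Yin and Wang, 2020), so Assumption 1 cannot simply be dropped.

Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable without smoothness, and Theorem 1 belongs to that line of work. Wang et al. (2017) proved that importance weighting is minimax optimal up to constants for contextual bandits with rich contexts. Hiding a variable in the fine structure of another is the device Shah and Peters (2020) used for conditional independence testing. Random-sign mixtures are also standard in nonparametric lower bounds. What we add is the chain of signs in (2), which carries the full importance weight through a single time-homogeneous kernel and yields the exact constant.

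Foster et al. (2022) and Jia et al. (2024) use very large state spaces to prove hardness under realizability, and Jajoo (2026) proves exponential hardness under partial observability. Those are sample-complexity bounds for specially built families. Ours are exact variance bounds around each given MDP, and neither kind implies the other.

## 8 Discussion

With continuous states, the exponential gap between PDIS and SIS comes from the information in the oracle ratios. Knowing that the process is Markov and mixing, and even knowing its kernel within a factor $1\pm\epsilon$, does not let an unbiased estimator close it.

The results have limits. Our perturbations oscillate on fine scales and also change the initial law, so the theorems do not cover models with smoothness or realizability restrictions, or with an exactly known initial law. Part 2 of Theorem 1 fixes $T$ and lets $N$ grow, and the sample size at which our proof takes effect is very large (Appendix C.1). Biased estimators may do much better at smaller $N$. Determining $R_N(\epsilon)$ jointly in $N$ and $T$ is a natural next question.

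## A Details of the Counterexample

The rewards are independent fair bits, independent of the actions. Hence $v=T/2$, $m_t=2^t$, $w_t=\rho(x_t)$ and $\Delta_t=\pm1/2$. This gives $\mathcal E_T$ and $\mathcal V_T$, and Theorem 1 gives the third row. SIS is a sum of $T$ independent terms of variance $3/4$. Finally,

$$\mathbb E\hat v_{\rm IS}^2=2^T\mathbb EG^2=2^T\frac{T^2+T}4,\qquad \mathbb E\hat v_{\rm PDIS}^2=\sum_{t=1}^T2^{t-1}(1+T-t)=2^{T+1}-T-2 .$$

## B Proof of Lemma 1

*The perturbation is valid.* The terms added to $1$ in (1) and (2) integrate to zero against $p_1$ and $P(\cdot|x)$. Also $|\theta\delta^{-j}\Delta_j|\le\delta$ for $0\le j<T$. So both densities are within $3KT\delta<\epsilon$ of $1$.

*The centering terms vanish.* For an atomless law $\nu$,

$$\mathbf E\,\nu(\chi_j)^2=\sum_{\text{cells }B}\nu(B)^2 .$$

This is the probability that two independent draws share a cell. As $n\to\infty$ it decreases to the probability that they coincide, which is zero.

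Let $\tilde L_n$ be $L_n$ with the terms $p_1(\chi_1)$ and $P\chi_{j+1}(x)$ deleted. For fixed trajectories there are finitely many such terms, and all factors lie in $[0,2]$. Hence $\mathbf E|\prod_iL_n(\tau^i)-\prod_i\tilde L_n(\tau^i)|\to0$.

*Averaging the signs.* For large $n$ the $NT$ states lie in distinct cells, so their signs are independent. It then suffices to show that $\mathbf E\tilde L_n(\tau)=1+\theta h(\tau)$ for one trajectory. Write $\tilde L_n=f_0f_1\cdots f_{T-1}$, where $f_0=1+\theta\Delta_0+\delta\chi_1(s_1)$ and

$$f_t=1+\bar\rho(x_t)\sum_{j=1}^{T-1}\chi_j(s_t)\big[\delta\chi_{j+1}(s_{t+1})+\theta\delta^{-j}\Delta_j(x_t,s_{t+1})\big].$$

We claim that averaging $f_0\cdots f_{t-1}$ over the signs at $s_1,\dots,s_{t-1}$ gives

$$1+\theta\sum_{k=0}^{t-1}\bar\rho_{1:k}\Delta_k+\delta^t\bar\rho_{1:t-1}\,\chi_t(s_t).\tag{3}$$

For $t=1$ this is $f_0$. For $t<T$, multiply (3) by $f_t$ and average over the signs at $s_t$. Terms with a single sign at $s_t$ vanish, and $\chi_t(s_t)\chi_j(s_t)$ averages to $\mathbf 1\{j=t\}$. What remains is

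$$1+\theta\sum_{k=0}^{t-1}\bar\rho_{1:k}\Delta_k+\delta^t\bar\rho_{1:t}\big[\delta\chi_{t+1}(s_{t+1})+\theta\delta^{-t}\Delta_t\big],$$

which is (3) for $t+1$. At $t=T$, averaging over $\chi_T(s_T)$ leaves $1+\theta h$. ∎

## C Proofs for the Finite-Horizon Case

### C.1 Proof of Theorem 1

**Upper bounds.** Let $Q_t=\gamma^{t-1}r_t+PV_{t+1}$, with $V_{T+1}=0$ and everything computed in $M$. Define

$$\hat v_{\rm DR}=\hat v_{\rm PDIS}-\sum_{t=1}^T\rho_{1:t-1}\big(\rho(x_t)Q_t(x_t)-V_t(s_t)\big)=v+\sum_{t=0}^{T-1}\rho_{1:t}\Delta_t .$$

Since $\int\rho\,Q_t\,d\mu(\cdot|s)=V_t(s)$, the subtracted terms have mean zero under any dynamics. So $\hat v_{\rm DR}$ is unbiased on all MDPs.

Suppose $\mathcal V_T<\infty$, since otherwise there is no upper bound to prove. Under $M$ the terms $\rho_{1:t}\Delta_t$ are martingale differences, so the variance is $\mathcal V_T$. Under $M'\in\mathcal N_\epsilon(M)$ the variance is at most $\mathbb E_{M'}(\hat v_{\rm DR}-v)^2\le(1+\epsilon)^T\mathcal V_T$. Averaging over the $N$ trajectories gives both upper bounds.

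**The limiting family.** The function $h$ is bounded, with $\theta_0\|h\|_\infty\le T\delta^{T+1}K^T\le1/4$. It is a sum of martingale differences, so $\mathbb Eh=0$ and

$$J:=\mathbb Eh^2=\sum_t\mathbb E[\bar\rho_{1:t}^2\Delta_t^2]\ \uparrow\ \mathcal V_T\quad\text{as }K\to\infty .$$

We may assume $J>0$. Because $\Delta_t=\mathbb E_\pi[G|x_1,\dots,x_t,s_{t+1}]-\mathbb E_\pi[G|x_1,\dots,x_t]$,

$$b:=\mathbb E_\pi[hG]=\sum_t\mathbb E_\pi[\bar\rho_{1:t}\Delta_t^2]=\sum_t\mathbb E[\rho_{1:t}\bar\rho_{1:t}\Delta_t^2]\ge J .$$

Put $v_\theta=v+\theta b$ and $\Lambda_\theta=\prod_{i=1}^N(1+\theta h(\tau^i))$.

Under either policy, each sampled state has an atomless law given everything sampled before it. The states of independent trajectories are therefore almost surely distinct, and Lemma 1 applies almost surely.

Now $v(M_n)=\mathbb E_\pi[L_nG]$, and $v(M_n)^2$ is the corresponding expectation over two independent trajectories. Since $L_n\le2^T$, Lemma 1 and dominated convergence give $\mathbf Ev(M_n)\to v_\theta$ and $\mathbf Ev(M_n)^2\to v_\theta^2$. Thus

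$$\mathbf E\big(v(M_n)-v_\theta\big)^2\to0 .\tag{4}$$

**Part 1.** Let $\hat v$ be unbiased on $\mathcal N_\epsilon(M)$, and in particular integrable under $M$. For every choice of signs, $\mathbb E[\hat v\prod_iL_n(\tau^i)]=v(M_n)$. Average over the finitely many choices and let $n\to\infty$. Dominated convergence gives

$$\mathbb E[\hat v\Lambda_\theta]=v+\theta b\qquad\text{for all }|\theta|\le\theta_0 .$$

Both sides are polynomials in $\theta$. Comparing linear coefficients gives $\mathbb E[\hat v\sum_ih(\tau^i)]=b$. By Cauchy–Schwarz, $b^2\le NJ\operatorname{Var}_M(\hat v)$, so $\operatorname{Var}_M(\hat v)\ge J/N$. Let $K\to\infty$.

**Part 2.** Let $\hat v$ have worst-case risk $R<\infty$ on $\mathcal N_\epsilon(M)$. Minkowski's inequality, for the joint law of the signs and the data, gives

$$\big(\mathbf E\,\mathbb E_{M_n}(\hat v-v_\theta)^2\big)^{1/2}\le R^{1/2}+\big(\mathbf E(v(M_n)-v_\theta)^2\big)^{1/2}.$$

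By (4), Lemma 1 and Fatou's lemma, $\mathbb E[\Lambda_\theta(\hat v-v_\theta)^2]\le R$ for all $|\theta|\le\theta_0$.

We now use the van Trees argument (Gill and Levit, 1995). Fix $0<\theta_1\le\theta_0$. The density $q(\theta)=\frac{15}{16\theta_1}(1-\theta^2/\theta_1^2)^2$ on $[-\theta_1,\theta_1]$ vanishes at the endpoints and has $\int q'^2/q=10/\theta_1^2$. Integration by parts gives

$$\int\mathbb E\big[(\hat v-v_\theta)\,\partial_\theta(q\Lambda_\theta)\big]\,d\theta=b .$$

By Cauchy–Schwarz,

$$b^2\le R\left(\frac{10}{\theta_1^2}+N\int q(\theta)\,\mathbb E\frac{h^2}{1+\theta h}\,d\theta\right)\le R\left(\frac{10}{\theta_1^2}+\frac{NJ}{1-\theta_1\|h\|_\infty}\right).$$

Hence $\liminf_NNR_N(\epsilon)\ge(1-\theta_1\|h\|_\infty)J$. Let $\theta_1\to0$ and then $K\to\infty$. ∎

If $\rho\le K$, then $b=J=\mathcal V_T$. Taking $\theta_1=\theta_0$ shows that $R_N(\epsilon)\ge\mathcal V_T/(2N)$ whenever $N\mathcal V_T\ge15T^2(4KT/\epsilon)^{2T+2}$.

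### C.2 Proof of Theorem 2

**Inequalities.** Let $Y_t\ge0$ with $Y=\sum_tY_t\in L^2$, and let $\mathcal G_t$ be increasing σ-fields. Put $Z_t=\mathbb E[Y_t|\mathcal G_t]$ and $A_t=Z_1+\dots+Z_t$. Then

$$\mathbb EA_T^2\le2\sum_t\mathbb E[A_tZ_t]=2\sum_t\mathbb E[A_tY_t]\le2\,\mathbb E[A_TY],$$

so $\mathbb EA_T^2\le4\,\mathbb EY^2$. Reversing the indices gives the same bound for decreasing σ-fields.

For the first claim, take $Y_t=\gamma^{t-1}\rho_{1:T}r_t$ and $\mathcal G_t=\sigma(x_1,\dots,x_t)$. For the second, take $Y_t=\gamma^{t-1}\rho_{1:t}r_t$ and $\mathcal G_t=\sigma(x_t,\dots,x_T)$. The Markov property gives $\mathbb E[\rho_{1:t}|\mathcal G_t]=w_t$.

**Sharpness.** Fix $n\ge2$ and $q,\eta\in(0,1)$, and let $\gamma=1$. Under $\mu$, let $I\in\{1,\dots,n\}$ satisfy $\Pr(I\ge t)=q^{t-1}$. Under $\pi$, let its law have likelihood ratio $\phi(I)=z\eta^Iq^{-I/2}$, where $z$ normalizes. Define

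$$X=\phi(I)\sum_{t\le I}\eta^{n-t},\qquad X'=\sum_{t\le I}\eta^{n-t}\,\mathbb E[\phi(I)\mid I\ge t].$$

Two deterministic MDPs realize this pair. In both, $\pi=\mu$ wherever the action has no effect.

- The first has $n$ stages of two steps each. The first step of stage $t$ pays $\eta^{n-t}$. In the second, the action either continues or moves to a zero-reward absorbing state, with absorption forced at stage $n$. Let $I$ be the last stage reached. Any fully supported law of $I$ arises from a policy, and $(\hat v_{\rm IS},\hat v_{\rm PDIS})=(X,X')$.
- In the second, the first action selects $I$, and stages follow in the order $t=n,\dots,1$. If $I<t$, the state at stage $t$ is $(t,I)$ and the reward is $0$. If $I\ge t$, the state is $(t,*)$ and the reward is $\eta^{n-t}$. Here $(\hat v_{\rm PDIS},\hat v_{\rm SIS})=(X,X')$.

As $\eta\to0$, $X/(z\eta^n)\to q^{-I/2}$. On $\{I=i\}$ with $i<n$,

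$$X'/(z\eta^n)\to(1-q)\sum_{t=1}^iq^{-t/2}=(1+\sqrt q)(1-q^{i/2})\,q^{-i/2}.$$

Also $\Pr(I=i)\,q^{-i}$ equals $(1-q)/q$ for $i<n$ and $1/q$ for $i=n$. Therefore

$$\lim_{\eta\to0}\frac{\mathbb EX'^2}{\mathbb EX^2}\ge(1+\sqrt q)^2\,\frac{\sum_{i<n}(1-q^{i/2})^2}{n-1+(1-q)^{-1}} .$$

The right side tends to $4$ as $n\to\infty$ and then $q\to1$. ∎

## D Proofs for the Asymptotic Case

### D.1 Relation to LBB's assumptions

LBB assume that the behavior chain is Harris ergodic with a geometric drift function $B$, that $\rho$ is bounded above and away from zero, and that $\pi\ne\mu$ on a set of positive measure under the stationary law $d^\mu$. Their exponent is proportional to $1/\|B\|_\infty$, so it is positive only for bounded $B$.

By Meyn and Tweedie (2009, Theorem 16.0.2), three conditions are equivalent: aperiodicity with a bounded geometric drift function, smallness of the whole space, and uniform geometric ergodicity. The state-action kernels satisfy $P_\pi^k\ge(\inf\rho)^kP_\mu^k$. So the whole space is also small under $\pi$, which gives Assumption 2.

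Moreover $d^\pi\ge(\inf\rho)^kd^\pi P_\mu^k$ and $d^\pi P_\mu^k\to d^\mu$ in total variation. Hence $d^\mu\ll d^\pi$ and $c_\pi>0$, which gives Assumption 3.

### D.2 Proof of Lemma 2

*Part 1.* The upper bound follows by conditioning one step at a time, and the lower bound $1$ is Jensen's inequality. Let $D(s)=D_{\rm KL}(\pi(\cdot|s)\|\mu(\cdot|s))\in[0,\log U]$. By Jensen's inequality and Assumption 2,

$$\mathbb E[\rho_{t+1:t+k}^2|x_t]=\mathbb E_\pi[\rho_{t+1:t+k}|x_t]\ge\exp\sum_{j=1}^k\mathbb E_\pi[D(s_{t+j})|x_t]\ge\exp\Big(kc_\pi-\frac{C_0\log U}{1-\beta}\Big).$$

*Part 2.* Assume $\alpha=\mathbb E_\pi f(x_t)>0$ and set $k=\lceil\log(4C_0/\alpha)/\log(1/\beta)\rceil$, so that $C_0\beta^k\le\alpha/4$.

Suppose $k<t$. Both $\mathbb E_\pi[f(x_t)|x_{t-k}]$ and its mean $\alpha$ are within $\alpha/4$ of $d^\pi(f)$, so the former is at least $\alpha/2$. Conditional Jensen and part 1 give

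$$\mathbb E[\rho_{1:t}^2f(x_t)^2]\ge\mathbb E\Big[\rho_{1:t-k}^2\big(\mathbb E_\pi[f(x_t)|x_{t-k}]\big)^2\Big]\ge\frac{\alpha^2}4m_{t-k}\ge\frac{\alpha^2}4U^{-k}m_t .$$

If $k\ge t$, the left side is at least $\alpha^2\ge\alpha^2U^{-k}m_t$. In both cases, conclude with $U^{-k}\ge U^{-1}(\alpha/(4C_0))^{\kappa-2}$. ∎

### D.3 Proof of Theorem 3

For the lower bounds, expand each square and drop the nonnegative cross terms. For PDIS, apply part 2 of Lemma 2 to $\mathbb E[\rho_{1:t}^2r_t^2]$. For IS, first use part 1 to get $\mathbb E[\rho_{1:T}^2r_t^2]\ge ce^{c_\pi(T-t)}\mathbb E[\rho_{1:t}^2r_t^2]$.

The IS upper bound follows from $G\le H_T$. Since $\mathbb E[\rho_{1:t}\rho_{1:k}]=m_t$ for $k\ge t$,

$$\mathbb E\hat v_{\rm PDIS}^2\le2\sum_{t=1}^T\gamma^{2t-2}m_tH_{T-t+1}.$$

For $\gamma<1$ this is at most $2S_T/(1-\gamma)$. For $\gamma=1$, part 1 gives $m_t\le Ce^{-c_\pi(T-t)}m_T$. The sum is then at most $Cm_T\sum_{j\ge0}(j+1)e^{-c_\pi j}=O(S_T)$. ∎

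### D.4 Proof of Theorem 4

PDIS is unbiased on all MDPs, so the middle inequality is Theorem 1 with $N=1$. The last inequality is Theorem 3.

For the first, let $W_j$ be the sum of the first $j$ terms of $W$, and let $\sigma_j(x)$ be its standard deviation under $P(\cdot|x)$. By Assumption 2, $|W_j|\le C_1:=C_0/(1-\beta)$ and $W_j\to W$ uniformly. So $\sigma_j\le C_1$ and $\sigma_j\to\sigma$ uniformly. Hence there is $t_0\ge1$ such that $\mathbb E_\pi\sigma_j(x_t)\ge d^\pi(\sigma)/2$ for all $t,j\ge t_0$.

The function $V_{t+1}$ differs from $\gamma^tW_{T-t}$ by a constant. For $T\ge2t_0$, Lemma 2 with $f=\sigma_{T-t}/C_1$ gives

$$\mathcal V_T\ge\sum_{t=t_0}^{T-t_0}\gamma^{2t}\,\mathbb E\big[\rho_{1:t}^2\,\sigma_{T-t}(x_t)^2\big]\ge c\sum_{t=t_0}^{T-t_0}\gamma^{2t-2}m_t .$$

Consecutive terms of $S_T$ have ratio in $[\gamma^2,U]$. At most $2t_0$ terms are omitted above, and each is at most $\max(U,\gamma^{-2})^{t_0}$ times a retained term. Hence $\mathcal V_T\ge cS_T$. ∎

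### D.5 Proof of Corollary 1

*The assumptions hold.* The bound $P\le\ell p_1$ gives Assumption 1, and the minorization $P\ge p_1/\ell$ gives Assumption 2. The state marginal of $d^\pi$ dominates $p_1/\ell$, so $c_\pi>0$.

If $\sigma(x)=0$ for some $x$, then $W$ is $p_1$-a.e. constant, so $PW$ is constant. The identity $W(s)=r^\pi(s)-d^\pi(r)+\gamma\int PW(s,a)\pi(da|s)$ would then make $r^\pi$ a.e. constant. The problem is therefore nondegenerate.

*Growth of $m_t$.* Comparing the law of $s_{t+1}$ with $p_1$ gives

$$\ell^{-1}m_k\le\mathbb E[\rho_{t+1:t+k}^2|x_t]\le\ell\,m_k .$$

So $\ell m_t$ is submultiplicative and $m_t/\ell$ is supermultiplicative. Fekete's lemma yields $\ell^{-1}\lambda^t\le m_t\le\ell\lambda^t$. Since $m_t=p_1(\mathcal R^t1)\le\|\mathcal R^t1\|_\infty\le U\ell\,m_{t-1}$, the spectral radius of $\mathcal R$ is $\lambda$. Lemma 2 gives $\lambda\ge e^{c_\pi}>1$. The PDIS row now follows from Theorem 4.

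*IS.* For all $t$, $\alpha_t\ge p_1(r^\pi)/\ell>0$. By Lemma 2,

$$\mathbb E[\rho_{1:T}^2r_t]\ge\ell^{-1}m_{T-t}\,\mathbb E[\rho_{1:t}^2r_t^2]\ge c\lambda^T .$$

Cauchy–Schwarz then gives $\mathbb E\hat v_{\rm IS}^2\ge(\mathbb E[\rho_{1:T}^2G])^2/m_T\ge cH_T^2\lambda^T$. This matches the upper bound in Theorem 3, and $v^2\le H_T^2$ is of lower order.

*SIS.* We have $w_t\le\ell^2\rho(x_t)$, so Minkowski's inequality gives $\mathbb E\hat v_{\rm SIS}^2\le\ell^4UH_T^2$. ∎
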